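# Envy-Freeness by Parts: $k$ Attributes Cost $\Theta(2^k/k)$ Items in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fair division of indivisible mixed manna with additive utilities, in which the items carry $k$ yes/no attributes. An allocation is *EF$c$ by parts* if it is envy-free up to $c$ items on the set of all items and on both sides of every attribute. We prove that the least $c$ that can be guaranteed for every number of agents is $\Theta(2^k/k)$. Earlier work gives only the bounds $\Omega(\sqrt k)$ and $2^k$. Our lower bound holds with $0/1$ utilities, using doubly exponentially many agents. For any given number $n\ge36$ of agents, we show that the least $c$ is $\min\{\sqrt{nk},\sqrt{2^k\log n},2^k\}$ up to a factor polylogarithmic in this quantity. In particular, $\log n$ attributes can already force envy of $\Omega(\sqrt n/\log n)$ items.

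## 1 Introduction

A fair division is often judged more than once. The charities served by a food bank may compare their whole deliveries, but also their fresh and their preserved products, and their weekday and their weekend deliveries. Aleksandrov and Walsh [1] formalized this for *mixed manna*, where items may have positive, zero or negative utility. Their *X-Y-Z fairness* asks for one fairness property on all items, another on the goods and a third on the bads. They later showed that envy-freeness up to one item (EF1) can be achieved for the goods, the bads and the whole at once [2].

That result concerns a single way of splitting the items. In this paper, we ask what happens when there are $k$ splits, which we call *attributes*. EF1 is lost as soon as two of them overlap.

**Example 1.** Two agents both value goods $1,2,3$ at $3,1,3$. EF1 on $\{1,2\}$ and on $\{2,3\}$ forces one agent to receive goods $1$ and $3$ and the other to receive good $2$. This is not EF1 on $\{1,2,3\}$. ⋄

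We therefore look for the least $c$ such that envy on every part can be eliminated by removing $c$ items. Two approaches are available. The first computes an EF1 allocation separately in each of the $2^k$ regions of the Venn diagram of the attributes, which gives $c\le2^k$. The second uses discrepancy theory, which gives $c=O(\sqrt{nk})$ for $n$ agents [16]. This bound grows with $n$, unlike the EF1 guarantee for a single set of items.

One might hope for a bound that is polynomial in $k$ and independent of $n$. Proportionality has such a bound. With goods, a theorem of Manurangsi and Meka [15] gives proportionality up to $O(\sqrt k)$ items on every part, for any number of agents.

We show that envy-freeness has no such bound. Treating the regions separately is optimal up to a factor of order $k$, and this factor can be saved. The reason is that envy-freeness makes each agent's bundle nearly the best bundle for her on both sides of every attribute. With sufficiently diverse agents, these conditions force nearly identical bundles on agents who value all items equally, and the supply may not allow this.

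## 2 Our results

Utilities are additive throughout, and logarithms are to base $2$.

- *Impossibility*: For any $k$ attributes with $t$ Venn regions and sufficiently many agents, there are problems in which $c\ge t/(190k)$. This holds with $0/1$ utilities, and also with pure bads (Theorem 1). With goods, it holds even if only one side of each attribute is checked (Corollary 1). Two crossing partitions of the items can force $c=\Omega(\sqrt n)$, although each item then lies in only three of the checked sets (Theorem 2).

- *Possibility*: Every mixed manna problem has an allocation with $c=O(2^k/k)$. Hence the worst case over all numbers of agents is $\Theta(2^k/k)$ (Theorem 4). This is our main result. The upper bound is an existence result with a large absolute constant.

- *A given number of agents*: For $n\ge36$ and $\Psi=\min\{\sqrt{nk},\sqrt{2^k\log n},2^k\}$, the worst case is $O(\Psi)$ and $\Omega(\Psi/\log^{3/2}\Psi)$ (Theorem 5).

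## 3 Related work

Fairness on several sets of items has mostly been studied for sets that are nested or disjoint. Besides [1,2], Cookson, Ebadian and Shah [7] consider goods that arrive over several days. They obtain EF1 on each day together with proportionality up to one good overall. They also propose fairness on general families of subsets, and achieve EF1 on any laminar family for two agents.

Other works give each bundle several valuations. Manurangsi and Suksompong [16] connect this setting to discrepancy, and Manurangsi and Meka [15] sharpen the bounds. In our terms, Kawase, Roy and Sanpui [12] prove $c=\Omega(\sqrt k)$ with two agents. The lower bound of Dupré la Tour [8] for couples gives $c=\Omega(\sqrt n)$ with one attribute per agent. Neither exceeds order $\sqrt k$. Our use of agents who value all items equally, and of Hadamard matrices, follows [15,16].

Our proofs borrow several other ideas. The induction over random sets in Theorem 1 adapts Razborov's argument that submodular complexity measures are small [17]. The market in Theorem 3 combines the pseudo-market of Hylland and Zeckhauser [11] with the iterated matchings of Brustle et al. [6]. Its initial picking phase and its truncation of utilities are related to the reductions in [8,16]. We round bit by bit as in [13], using the Hobby–Rice theorem [10]. Grouping the cube into Hamming balls to save a factor of $k$ is familiar from circuit synthesis [14].

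## 4 Model

There is a set $[n]$ of agents and a set $[m]$ of indivisible items. Agent $a$ has utility $u_a(o)\in\mathbb R$ for item $o$. The item is a *good* for $a$ if $u_a(o)>0$ and a *bad* for $a$ if $u_a(o)<0$. A *dummy* has utility zero for everyone. For any function $f$ on a finite set and any subset $S$, we write $f(S)=\sum_{o\in S}f(o)$. An *allocation* $A=(A_1,\dots,A_n)$ is a partition of $[m]$.

The *attributes* are sets $S_1,\dots,S_k\subseteq[m]$, where $k\ge1$. The *parts* are $[m]$, the sets $S_i$ and their complements. The *signature* of an item is the vector in $\{0,1\}^k$ that records which attributes contain it. A *region* consists of all items with a given signature.

## 5 Axiomatic properties

For a function $f$ on items, the *$f$-envy* of $a$ for $b$ on $S$ is $f(A_b\cap S)-f(A_a\cap S)$. The next definition extends the notion of EF1 from [3].

**Definition 1 (EF$c$).** An allocation is *EF$c$ on $S$* if, for all agents $a,b$, at most $c$ items can be removed from $(A_a\cup A_b)\cap S$ so that the $u_a$-envy of $a$ for $b$ on $S$ becomes at most $0$.

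**Definition 2 (EF$c$ by parts).** An allocation is *EF$c$ by parts* if it is EF$c$ on every part. We let $c(n,k)$ be the least integer $c$ such that every problem with $n$ agents and $k$ attributes has such an allocation, and $c(k)=\sup_n c(n,k)$.

We use two facts without further comment. First, EF$c$ on $S$ bounds the $u_a$-envy of $a$ on $S$ by $c\max_{o\in S}|u_a(o)|$. Second, EF$c$ and EF$c'$ on two disjoint sets imply EF$(c+c')$ on their union.

## 6 Impossibility results

All our lower bounds come from one family of problems.

### 6.1 Test problems

Fix a nonempty set $V\subseteq\{0,1\}^k$ of $t$ signatures. Let $V_i=\{v\in V:v_i=1\}$, and write $\bar X=V\setminus X$ for $X\subseteq V$. Fix also a family $\mathcal X$ of subsets of $V$ that contains $\emptyset$ and $V$, a number $\beta\in\{0,-2\}$, and $n\ge9|\mathcal X|$. The *test problem* is as follows.

- For each $X\in\mathcal X$, there is one *test agent*. She has utility $\beta+1$ for items with signature in $X$, and $\beta$ for all other items.
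- The other $n'=n-|\mathcal X|$ agents are *plain*. They have utility $\beta+1$ for every item.
- There are $\lfloor n'/2\rfloor$ items of each signature in $V$.

Thus the utilities lie in $\{0,1\}$ or in $\{-1,-2\}$.

Consider an allocation that is EF$c$ by parts. Our lower bounds are trivial when $c>t/2$, so we suppose $c\le t/2$. Let $z_b(v)$ be the number of items of signature $v$ that agent $b$ receives. For $W,X\subseteq V$, define

$$h_W(X)=\max_{b\in[n]}\big(\beta z_b(W)+z_b(X\cap W)\big),\qquad h=h_V,$$

$$H(X)=h(X)+h(\bar X)-h(V)-h(\emptyset).$$

Call two random sets $Y,Y'\in\mathcal X$ *$i$-equivalent* if $Y\cap V_i$ has the same distribution as $Y'\cap V_i$, and $Y\cap\bar V_i$ has the same distribution as $Y'\cap\bar V_i$.

**Lemma 1.** *For every $i$ and $X\subseteq V$, we have $h(X)\le h_{V_i}(X)+h_{\bar V_i}(X)$. If $X\in\mathcal X$, then also*

$$h_{V_i}(X)+h_{\bar V_i}(X)\le h(X)+4c.\tag{1}$$

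*Consequently, $|\mathbb E\,h(Y)-\mathbb E\,h(Y')|\le4c$ whenever $Y$ and $Y'$ are $i$-equivalent.*

*Proof.* The first inequality holds because the maximum of a sum is at most the sum of the maxima. For (1), consider test agent $X$. By EF$c$, her utility on $S_i$ is at least $h_{V_i}(X)-2c$, and her utility on its complement is at least $h_{\bar V_i}(X)-2c$. Her total utility is at most $h(X)$.

Finally, $h_W(X)$ depends only on $X\cap W$. So the left side of (1) has the same expectation for $Y$ and $Y'$. Both $\mathbb E\,h(Y)$ and $\mathbb E\,h(Y')$ lie between this expectation minus $4c$ and this expectation. ⋄

The next lemma uses EF$c$ only on $[m]$.

**Lemma 2.** *There are plain agents $b,b'$ such that $d=z_b-z_{b'}$ satisfies*

$$\sum_{v\in V}\max\{d(v),0\}\ge t/10\qquad\text{and}\qquad|d(X)|\le H(X)+3c\quad\text{for all }X\subseteq V.$$

*Proof.* Let $\mu$ be the largest bundle size if $\beta=0$, and the smallest bundle size if $\beta=-2$. In both cases, $h(V)+h(\emptyset)=(2\beta+1)\mu$, and every plain agent's bundle size is within $c$ of $\mu$.

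There are at most $tn'/2$ items, so some plain agent has at most $t/2$ of them. If $\beta=0$, every bundle therefore has size at most $\mu\le t/2+c\le t$. If $\beta=-2$, then $\mu\le t/2$, and each test agent has disutility at most $2\mu+2c\le2t$. In both cases, each test agent has at most $2t$ items.

There are at most $n'/8$ test agents, and $n'\ge16$. Hence the plain agents together have at least $t(n'-1)/2-tn'/4\ge tn'/5$ items. Choose a plain agent $b$ with at least $t/5$ items. Each signature is missing from the bundles of at least half of the plain agents. By averaging, there is a plain agent $b'$ such that at least $t/10$ of $b$'s items have signatures that $b'$ lacks. This gives the first inequality.

For the second, use $b$ to bound $h(X)$ and $b'$ to bound $h(\bar X)$:

$$h(X)+h(\bar X)\ge\beta z_b(V)+(\beta+1)z_{b'}(V)+d(X)\ge(2\beta+1)\mu-3c+d(X).$$

Exchanging $b$ and $b'$ gives the same inequality with $-d(X)$. ⋄

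### 6.2 Arbitrary attributes

It remains to bound $H(X)$. We connect any set to a uniformly random set in only $k$ steps, although the set may need $2^k$ bits to describe.

**Theorem 1.** *Let $V\subseteq\{0,1\}^k$ have size $t\ge1$, and let $n\ge9\cdot2^t$. There is a problem with $n$ agents, set of signatures $V$ and utilities in $\{0,1\}$, in which every allocation that is EF$c$ by parts has*

$$c\ge\frac{t}{190k}.$$

*The same holds with utilities in $\{-1,-2\}$.*

*Proof.* Take the test problem in which $\mathcal X$ contains all subsets of $V$.

For $0\le j\le k$, define a random set $F_j\subseteq V$ as follows. Toss an independent fair coin for each prefix in $\{0,1\}^j$, and include the signatures whose prefix gets heads. In particular, $F_0$ is $\emptyset$ or $V$ with equal probability.

On each of $V_j$ and $\bar V_j$, the first $j-1$ coordinates determine the first $j$. So, for any fixed $X$, the symmetric differences $X\triangle F_{j-1}$ and $X\triangle F_j$ are $j$-equivalent. By Lemma 1,

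$$\Big|\tfrac12\big(h(X)+h(\bar X)\big)-\mathbb E\,h(X\triangle F_k)\Big|\le4kc.$$

The set $X\triangle F_k$ is a uniformly random subset of $V$, whatever $X$ is. Comparing $X$ with $\emptyset$ therefore gives $H(X)\le16kc$.

Apply Lemma 2 with $X=\{v:d(v)>0\}$. We obtain $t/10\le(16k+3)c\le19kc$. ⋄

The complements of the attributes are not needed for this bound.

**Corollary 1.** *For $n\ge9k2^t$, there is a problem with set of signatures $V$ and nonnegative utilities, in which every allocation that is EF$c$ on $[m],S_1,\dots,S_k$ has $c\ge t/(190k)$.*

*Proof.* Take $\beta=0$, and replace test agent $X$ by $k$ test agents $(X,i)$. Agent $(X,i)$ has utility $1$ on $X\cap\bar V_i$, utility $1/(m+1)$ on $X\cap V_i$, and utility $0$ elsewhere.

By EF$c$ on $S_i$, she has at least $h_{V_i}(X)-c$ items with signature in $X\cap V_i$. By EF$c$ on $[m]$ and integrality, she has at least $h_{\bar V_i}(X)-c$ items with signature in $X\cap\bar V_i$. Hence (1) holds. The rest of the proof is unchanged. ⋄

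### 6.3 Rows and columns

Suppose now that each item has a day and a product category. The checked sets then overlap very little, but envy can still grow polynomially in $n$.

We use the following standard fact (see [18]). There is a constant $\gamma>0$ such that, for every $N$, some list of $O(N)$ vectors $\xi\in\{-1,1\}^N$ makes the average of $|\langle\xi,y\rangle|$ at least $\gamma\|y\|_2$ for all $y\in\mathbb R^N$. A random list works, by Khintchine's inequality, concentration and a net argument.

**Theorem 2.** *For every $N$, there is a problem with $O(N)$ agents and $0/1$ utilities, whose items are partitioned both into $N$ rows and into $N$ columns, with the following property. Every allocation that is EF$c$ on $[m]$, on each row and on each column has $c=\Omega(\sqrt N)$.*

*Proof.* Let $V=[N]\times[N]$ and $\beta=0$. Let $\mathcal X$ consist of $\emptyset$, $V$ and, for each listed $\xi$, the two unions of columns on which $\xi$ is constant with value $1$ and $-1$ respectively. Take $n=9|\mathcal X|$, and take $b,b',d$ from Lemma 2.

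Let $X\in\mathcal X$. Test agent $X$ is EF$c$ on each row $R$, so $\sum_Rh(X\cap R)\le h(X)+Nc$. The plain agent $b$ is EF$c$ on each column, so $z_b(X)\ge h(X)-Nc$. Hence

$$\sum_R\big(h(X\cap R)-z_b(X\cap R)\big)\le2Nc,$$

and all terms are nonnegative. The same holds for $b'$. Therefore $\sum_R|d(X\cap R)|\le4Nc$.

Let $d_R$ be the restriction of $d$ to row $R$. For each listed $\xi$, we get $\sum_R|\langle\xi,d_R\rangle|\le8Nc$. Averaging over $\xi$ gives

$$8Nc\ge\gamma\sum_R\|d_R\|_2\ge\gamma\|d\|_1/\sqrt N\ge\gamma N^{3/2}/10.\qquad\diamond$$

## 7 Possibility results

We next match Theorem 1. We group the regions into clusters of $\Theta(k)$ regions and show that each cluster contributes only $O(1)$ to the envy on any part. Within a cluster, we compute a fractional market allocation and then round it.

### 7.1 Rounding

The Hobby–Rice theorem [10] states that, for any $N$ integrable functions on an interval, there is a $\pm1$-valued step function with at most $N$ sign changes that is orthogonal to all of them. We need these sign changes to be spread evenly among the agents.

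**Lemma 3.** *Consider a finite sequence of elements $e$, each owned by an agent and carrying a vector $v_e\in[-1,1]^q$. There are numbers $\sigma_e\in[-1,1]$ and a set of* cut *elements, at most $q$ per agent, such that:*

1. *$\sigma_e=\pm1$ for every uncut element;*
2. *two consecutive uncut elements have the same sign;*
3. *for each agent, $\|\sum_e\sigma_ev_e\|_\infty\le1$, where the sum is over her elements.*

*Proof.* Append $q$ elements with zero vectors for each agent. Perturb all entries so that they become algebraically independent, with total absolute change at most $1$.

Represent the elements by consecutive unit intervals. Each agent and coordinate define a step function that vanishes outside that agent's intervals. Apply the Hobby–Rice theorem to these $nq$ functions. Let $\sigma_e$ be the mean of the resulting sign function on interval $e$. Call $e$ cut if a sign change lies in its interior. Each agent's perturbed sum is zero, which gives 3.

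Suppose that some agent has fewer than $q$ cut elements. Then a nonempty signed sum of her uncut vectors lies in the span of fewer than $q$ of her other vectors. This contradicts algebraic independence.

So every agent has at least $q$ cut elements. These account for all $nq$ sign changes. Hence each agent has exactly $q$, and no sign change lies between two intervals. This gives 1 and 2. ⋄

**Lemma 4.** *Let $x$ be a fractional perfect matching in a bipartite graph between slots and items. Each slot, together with its edges, belongs to one agent. Each agent has four functions from her edges to $[-1,1]$. Then there is a $0/1$ vector $y$, supported on the support of $x$, that assigns each item to exactly one slot and satisfies the following for each agent:*

1. *$\sum_s|y(s)-1|\le30$, where the sum is over her slots and $y(s)$ is the number of items in slot $s$;*
2. *$|\varphi\cdot y-\varphi\cdot x|\le30$ for each of her functions $\varphi$.*

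*Proof.* **Breaking the cycles.** Consider the polytope of fractional perfect matchings that are supported on the support of $x$ and have the same $4n$ values $\varphi\cdot x$. Replace $x$ by a vertex of this polytope, and delete the edges with $x_e=0$.

Let $Z$ be the space of edge vectors that sum to zero at every slot and item. Since $x$ is a vertex, no nonzero $z\in Z$ has $\varphi\cdot z=0$ for all $\varphi$. Thus some of the functions $\varphi$ form a basis of the dual space of $Z$.

Each $\varphi$ is a linear combination of coordinates on its owner's edges. So we can exchange the basis elements, one at a time, for such coordinates. We obtain a set $F$ of edges, at most four per agent, such that no nonzero $z\in Z$ vanishes on $F$. In particular, every cycle meets $F$.

Let $x^\circ(s)$ be the sum of $x$ over the edges at slot $s$ that are not in $F$. Put $\Delta_a=\sum_s|x^\circ(s)-1|$, summing over the slots of $a$. Initially, $\Delta_a\le4$. Replace $x$ by a nearby nonnegative dyadic vector whose item sums are still $1$, changing each $\Delta_a$ and each $\varphi\cdot x$ by at most $1$.

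**Removing one bit.** Suppose that all entries of $x$ are multiples of $\gamma=2^{-j}$, where $j\ge1$. Call an edge *odd* if its entry is an odd multiple of $\gamma$.

Each item has an even number of odd edges, and we pair them up. At each slot, we pair up the odd edges outside $F$, leaving at most one *spare* edge. These pairings link the odd edges into chains. No chain is closed, since a closed chain would contain a cycle that avoids $F$.

List the chains one after another, and give their edges alternating signs $\tau_e$. For a spare edge $e$ at slot $s$, let $\psi(e)$ be the sign of $x^\circ(s)-1$. Let $\psi(e)=0$ for the other edges. Apply Lemma 3 with $q=5$ and

$$v_e=\tau_e\big(\varphi_1(e),\dots,\varphi_4(e),\psi(e)\big),$$

where $\varphi_1,\dots,\varphi_4$ are the functions of the owner of $e$. Reset $\sigma_e$ on the cut edges to $\pm1$, in such a way that edges paired at an item have equal values of $\sigma$. Each of an agent's five sums now has absolute value at most $11$.

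Add $\gamma\sigma_e\tau_e$ to each odd entry. Item sums are preserved, and all entries become multiples of $2\gamma$ in $[0,1]$. Each $\varphi\cdot x$ changes by at most $11\gamma$.

If slot $s$ has a spare edge $e$, then $|x^\circ(s)-1|\ge\gamma$. So updating $e$ changes this absolute value by exactly $\gamma\sigma_e\tau_e\psi(e)$. The updates of a pair at a slot cancel unless the pair contains a cut edge. Each agent has at most five such pairs, and each changes $x^\circ(s)$ by at most $2\gamma$. Hence $\Delta_a$ grows by at most $21\gamma$.

**Summing the errors.** Repeat until $x$ is integral. The values of $\gamma$ sum to less than $1$. Each $\varphi\cdot x$ has changed by at most $12$ in total, and finally $\Delta_a\le26$. The edges in $F$ add at most $4$ to the sum in statement 1. ⋄

### 7.2 Disjoint blocks

**Theorem 3.** *There is an absolute constant $C$ with the following property. For every mixed manna problem and every partition of the items into blocks $B_1,\dots,B_L$, some allocation is EF$C$ on $[m]$, on each $B_j$ and on each $[m]\setminus B_j$.*

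*Proof.* We may assume that some utility is nonzero. We may also add an empty block, so that $[m]$ is one of the sets $[m]\setminus B_j$. Put

$$E=30,\qquad D=20E+14,\qquad K=2D+2E+1.$$

**Step 1: Reserves.** Run $K$ rounds of picking. In each round, each agent in turn takes her best remaining good from among the blocks where she has not yet picked. She passes if there is none. Let $P_a$ be the set that $a$ picks.

Let $g_a$ be her highest utility for a remaining good in a block where she did not pick, with $g_a=0$ if there is none. If $g_a>0$, then $P_a$ has $K$ items from distinct blocks, each of utility at least $g_a$.

Set the reserves aside. Add dummies so that every block has exactly $nR$ items, for some $R\ge1$. We next allocate these items.

**Step 2: A market.** Let $\nu$ be the least positive difference between two utilities of the same agent, counting $0$ as a utility. Let $\theta_a^-=g_a$ if $g_a>0$, and $\theta_a^-=\nu$ otherwise. Set

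$$\theta^+=2\max_{a,o}|u_a(o)|,\qquad\eta=1\Big/\sum_{a,o}|u_a(o)|,\qquad\delta=\frac1{9L},\qquad\varepsilon=\frac{\delta\eta\nu}5.$$

Here the maximum and the sum include the reserved items. Note that $\varepsilon\le1/2$.

Each agent has a *weight* $w_a\in[\delta,1]$ and a *scale* $\theta_a\in[\theta_a^-,\theta^+]$. Write $[r]_I$ for the point of the interval $I$ nearest to $r$, and define

$$\kappa_a(o)=\Big[\frac{u_a(o)}{\theta_a}\Big]_{[-1,1]},\qquad f_a=\kappa_a+\eta u_a,\qquad\rho_a(o)=\Big[-\frac{2u_a(o)}{\theta_a}-1\Big]_{[0,1]}.$$

Then $|f_a|\le2$, and $u_a(o')>u_a(o)$ implies $f_a(o')-f_a(o)\ge\eta\nu$. Also, $\rho_a(o)=1$ if $u_a(o)\le-\theta_a$, and $\rho_a(o)=0$ if $u_a(o)\ge-\theta_a/2$.

Agent $a$ has a slot $(a,j,r)$ for each block $j$ and each *round* $r\in[R]$. Join this slot to every item $o$ of block $j$ by an edge of value $\varepsilon^rw_af_a(o)$. Let $x$ be a fractional perfect matching of maximum value. Let $p$ be an optimal vector of dual item prices, that is, a minimizer of

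$$\sum_op_o+\sum_{(a,j,r)}\max_{o\text{ in block }j}\big(\varepsilon^rw_af_a(o)-p_o\big).$$

Optimal prices within a block differ by at most $4$, and adding a constant to all prices of a block changes nothing. So we can restrict prices to $[0,4]$.

Let $\hat p_o$ be $p_o$ minus the least price in its block. An edge $e$ between $o$ and a slot of round $r$ has *cost* $\pi(e)=\hat p_o/\varepsilon^r$. Define

$$s_a=\sum_{e\text{ of }a}x_e\pi(e),\qquad M_a=\sum_{j,o}x_{(a,j,R),o}\,\rho_a(o).$$

Map $(w,\theta,x,p)$ to the new weights $[w_a+1-s_a]_{[\delta,1]}$, the new scales $[\theta_a+M_a-K]_{[\theta_a^-,\theta^+]}$, and the sets of optimal matchings and optimal prices for $(w,\theta)$. This correspondence has nonempty convex values and a closed graph, on a compact convex domain. By Kakutani's theorem, it has a fixed point, which we use from now on.

Call an edge *active* if $x_e>0$. By complementary slackness, if $(a,j,r)$ is joined to $o$ by an active edge, then every $o'$ in block $j$ satisfies

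$$\hat p_o-\hat p_{o'}\le\varepsilon^rw_a\big(f_a(o)-f_a(o')\big).\tag{2}$$

We derive four properties.

(P1) *Each active edge of $a$ costs between $0$ and $4w_a$.* Take $\hat p_{o'}=0$ in (2).

(P2) *If $(a,j,r)$ and $(b,j,r')$ have active edges to $o$ and $o'$ respectively, and $r<r'$, then $u_a(o)\ge u_a(o')$.* Adding (2) for the two edges gives $w_a(f_a(o)-f_a(o'))\ge-4\varepsilon>-\delta\eta\nu$. This excludes $u_a(o')>u_a(o)$.

(P3) *If we choose one active edge at each slot of $a$ in one block, their total cost is at most $8w_a$.* Let the chosen items be $o_1,\dots,o_R$, with costs $\pi_1,\dots,\pi_R$. Let $o_{R+1}$ be an item of the block with $\hat p=0$, and put $\pi_{R+1}=0$. By (2),

$$\pi_r-\varepsilon\pi_{r+1}\le w_a\big(f_a(o_r)-f_a(o_{r+1})\big).$$

Summing gives $(1-\varepsilon)\sum_r\pi_r\le4w_a$.

(P4) *We have $1-w_a\le s_a\le1$ and $M_a\le K$. If $\theta_a>\theta_a^-$, then $M_a=K$.* At a fixed point, $s_a>1$ would force $w_a=\delta$, whereas (P3) gives $s_a\le8Lw_a$. If $s_a<1$, then $w_a=1$. Similarly, $M_a>K$ would force $\theta_a=\theta^+$, where $\rho_a$ vanishes. If $M_a<K$, then $\theta_a=\theta_a^-$.

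**Step 3: Rounding.** Sort the active edges of $a$ by nonincreasing cost. Let $Q_a$ be the shortest prefix with $x(Q_a)\ge E$, or all these edges if there is no such prefix. Let $\zeta_a$ be the highest cost of her active edges outside $Q_a$.

Apply Lemma 4 to the active edges, with these four functions for $a$:

- $\pi/(4w_a)$;
- $\rho_a$ on her edges of round $R$, and $0$ elsewhere;
- the indicator of $Q_a$;
- $\pi/\zeta_a$ outside $Q_a$, and $0$ on $Q_a$.

The last function is taken to be zero if $\zeta_a$ is zero or undefined. Let $Y_a$ be the items assigned to the slots of $a$. Our final allocation gives $a$ the set $P_a\cup Y_a$, with the added dummies deleted. The chosen edges of $a$ satisfy the following.

(R1) Her slot loads differ from $1$ by at most $E$ in total.

(R2) Their total cost is at least $s_a-4Ew_a$.

(R3) The sum of $\rho_a$ over her items of round $R$ is within $E$ of $M_a$.

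(R4) At most $2E+1$ of them lie in $Q_a$, and the others cost at most $1$ in total.

For the last assertion, suppose that $Q_a$ does not contain all her active edges. Then the fractional cost on $Q_a$ is at least $E\zeta_a$, and rounding raises the cost outside $Q_a$ by at most $E\zeta_a$. So the rounded cost outside $Q_a$ is at most $s_a\le1$.

**Step 4: Envy on one block.** Fix agents $a\ne b$ and a block, and consider the allocation $Y$. Let $\lambda\ge0$.

Suppose that $r$ is the last round in which $b$ has an item with $u_a>\lambda$. By (R1), she has at most $r+E$ such items. By (P2) and (R1), agent $a$ has at least $r-1-E$ of them.

Similarly, suppose that $r$ is the first round in which $a$ has an item with $u_a<-\lambda$. She has at most $R-r+1+E$ such items, and $b$ has at least $R-r-E$.

To *trim* the block, remove the $2E+1$ best goods of $Y_b$ and the $2E+1$ worst bads of $Y_a$ in it, or all of them if there are fewer. Goods and bads are judged by $u_a$. By the counts above, the remaining goods of $b$ can be matched to distinct goods of $a$ that are at least as good. The remaining bads of $a$ can be matched to distinct bads of $b$ that are at least as bad. Hence:

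$(\star)$ *In a trimmed block, the $(\phi\circ u_a)$-envy of $a$ for $b$ is at most $0$, for every nondecreasing $\phi$ with $\phi(0)=0$.*

The reserve $P_b$ has at most one item in the block, and $P_a$ contains only goods for $a$. So the final allocation is EF$(4E+3)$ on every block.

**Step 5: Truncated envy outside one block.** Fix also a block $j$, and let $Y'_a,Y'_b$ be the items of $Y_a,Y_b$ outside it. For each block $i$ and round $r$, put

$$\alpha_{i,r}=\max_{o\text{ in block }i}\big(w_af_a(o)-\hat p_o/\varepsilon^r\big),\qquad U=\sum_{i\ne j}\sum_r\alpha_{i,r}.$$

Then $|\alpha_{i,r}|\le2w_a$. An edge $e$ from any agent's slot in block $i$ and round $r$ to an item $o$ satisfies

$$w_af_a(o)-\alpha_{i,r}\le\min\{\pi(e),4w_a\}.$$

For an active edge of $a$, the left side equals $\pi(e)$. Applying (R1) and (R4) to $b$ gives

$$w_af_a(Y'_b)\le U+2Ew_a+1+4(2E+1)w_a.$$

By (P1), (P3) and (R1), the chosen edges of $a$ in block $j$ cost at most $(8+4E)w_a$. With (R1) and (R2), this gives

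$$w_af_a(Y'_a)\ge U-2Ew_a+s_a-4Ew_a-(8+4E)w_a.$$

Subtract and use $1-s_a\le w_a$. We get $f_a(Y'_b)-f_a(Y'_a)\le20E+13$. By the choice of $\eta$,

$$\kappa_a(Y'_b)-\kappa_a(Y'_a)\le D.\tag{3}$$

**Step 6: Removing the truncation.** Call a block *special* if $a$ picked a reserve item there, or if $Y_a$ has an item there with $u_a\le-\theta_a$. In the second case, (P2) shows that her slot of round $R$ is empty or contains an item with $\rho_a=1$. By (R1), (R3) and (P4), there are at most $2K+2E$ special blocks.

We work outside block $j$. Remove $P_b$, and trim every special block. This removes $O(1)$ items and preserves (3).

Let $e_a=u_a/\theta_a-\kappa_a$. In special blocks, the $e_a$-envy on what remains of $Y$ is at most $0$ by $(\star)$. In the other blocks, $e_a\le0$ on all items because $\theta_a\ge g_a$, and $e_a=0$ on $Y_a$. So the total $e_a$-envy is at most $0$. Three cases remain.

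*Case 1: $\theta_a>\theta_a^-$.* Here $M_a=K$. By (R3), agent $a$ has at least $K-E$ items of round $R$ with $u_a<-\theta_a/2$. At most $E+1$ lie in block $j$, so at least $2D$ lie outside it. Choose $2D$ of these, and remove those not already removed. Their absence lowers the left side of (3) by at least $D$, and does not increase the $e_a$-envy. No envy remains.

*Case 2: $\theta_a=g_a>0$.* The $u_a$-envy on what remains of $Y$ is at most $D\theta_a$. Outside block $j$, the reserve $P_a$ has utility at least $(K-1)\theta_a\ge D\theta_a$. No envy remains.

*Case 3: $\theta_a=\nu$ and $g_a=0$.* In a block that is not special, no item of $Y$ is a good for $a$, and $Y_a$ contains no bad. So $a$ has no envy there. The special blocks are covered by $(\star)$.

In every case, the number of removed items is bounded by an absolute constant. ⋄

### 7.3 Arbitrary attributes

**Theorem 4.** *For additive mixed manna and every $k\ge1$,*

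$$\frac{2^k}{190k}\le c(k)\le\frac{2C\cdot2^k}{k+1}.$$

*In particular, $c(k)=\Theta(2^k/k)$.*

*Proof.* The lower bound is Theorem 1 with $V=\{0,1\}^k$.

For the upper bound, take the largest $\ell$ with $2^\ell-1\le k$. The Hamming code partitions $\{0,1\}^{2^\ell-1}$ into balls of radius one, each of size $2^\ell$. Combine each ball with each setting of the remaining coordinates. This partitions the signatures into $2^{k-\ell}<2^{k+1}/(k+1)$ clusters.

In a cluster, each coordinate differs from that of the centre on at most one signature. So every part contains none, one, all but one, or all of the regions of the cluster. Apply Theorem 3 to each cluster, with its regions as blocks. Each cluster contributes at most $C$ removed items to each part. ⋄

## 8 A given number of agents

Theorem 1 uses many agents. We now determine how envy grows with both $n$ and $k$.

### 8.1 Lower bounds

**Lemma 5.** *Let $0\le r\le k$. If $n\ge9\cdot2^{2^r(k-r+1)}$, then $c(n,k)\ge2^{(k+r)/2}/(380k)$.*

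*Proof.* Take $V=\{0,1\}^k$ and $\beta=0$. Fixing the first $r$ coordinates divides $V$ into $2^r$ subcubes. Let $\mathcal X$ contain the sets whose indicator is, on each subcube, an affine function modulo $2$ of the other coordinates. There are $2^{2^r(k-r+1)}$ such sets.

Fix $X\in\mathcal X$. For $r\le i\le k$, obtain $X_i$ by deleting the terms in coordinates $r+1,\dots,i$ from these affine functions. For $i>r$, the sets $X_{i-1}$ and $X_i$ agree on $\bar V_i$. On $V_i$, their difference depends only on the first $r$ coordinates.

With $F_j$ as in Theorem 1, it follows that $X_{i-1}\triangle F_r$ and $X_i\triangle F_r$ are $i$-equivalent. Moreover, $X_k\triangle F_r$ has the distribution of $F_r$. We can thus pass from $X\triangle F_0$ to $X\triangle F_r$, then to $F_r$, and then to $F_0$, in at most $2k$ steps within $\mathcal X$. Lemma 1 gives $H(X)\le16kc$.

Take $d$ from Lemma 2, and let $d_Q$ be its restriction to a subcube $Q$. By Parseval's identity, some signed character of $Q$ has inner product at least $\|d_Q\|_2\ge\|d_Q\|_1/2^{(k-r)/2}$ with $d_Q$. Together, these characters define a set $X\in\mathcal X$ with

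$$2^{(k+r)/2}/10\le d(X)-d(\bar X)\le2(16k+3)c\le38kc.\qquad\diamond$$

**Lemma 6.** *If $\ell\ge1$, $k\ge2\ell$ and $n\ge9\cdot2^{\ell+1}$, then $c(n,k)=\Omega(\sqrt{2^\ell k}/\ell)$.*

*Proof.* Take the largest $j$ with $2^j\le k-\ell$, so that $2^j\ge k/4$. Identify $V$ with $\{0,1\}^\ell\times\{0,1\}^j$. The attributes are the first $\ell$ coordinates and all $2^j$ linear functions of the last $j$ coordinates. Any further attributes are empty. Let $\beta=0$, and let $\mathcal X$ consist of the affine functions of the first $\ell$ coordinates.

The argument of Lemma 5 with $r=0$ gives $H(X)\le16\ell c$ for $X\in\mathcal X$. Let $V_i$ be one of the linear attributes, and put $Y=X\triangle V_i$. Split $Y$ and $\bar Y$ along $V_i$. The four resulting terms are the same as for $X$ and $\bar X$, so Lemma 1 gives

$$H(Y)\le H(X)+8c.$$

Every character of $V$ is the $\pm1$ indicator of such a set $Y$. By Parseval's identity and Lemma 2,

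$$\sqrt t/10\le\|d\|_2\le2(16\ell+11)c,$$

where $t=2^{\ell+j}\ge2^\ell k/4$. ⋄

### 8.2 Upper bounds

The next bound follows directly from known results.

**Lemma 7.** $c(n,k)=O(\sqrt{nk})$.

*Proof.* Manurangsi and Suksompong [16, Theorem 1.3] prove the following. Given $N$ nonnegative additive valuations, the items can be partitioned into any prescribed number of bundles so that, under each valuation, any bundle is worth at least as much as any other bundle minus $O(\sqrt N)$ of its items.

Apply this to $\max\{u_a,0\}$ and $\max\{-u_a,0\}$ restricted to each part, so that $N=2n(2k+1)$. Agent $a$ removes $O(\sqrt N)$ goods from the other bundle and $O(\sqrt N)$ bads from her own. ⋄

**Lemma 8.** *For $n\ge2$, we have $c(n,k)=O(\sqrt{2^k\log(nk)})$.*

*Proof.* Let $t=2^k$, and add dummies so that the size of each region is a multiple of $n$. In each region independently, use the eating lottery of [4,5]. All agents eat their best available item at unit speed. The amounts eaten by each agent in each interval $[r-1,r]$ form a doubly stochastic matrix. We sample a perfect matching with these marginals, giving each agent one item per round $r$.

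Fix agents $a,b$ and a set $U$ of the form $\{o:u_a(o)>\lambda\}$ or $\{o:u_a(o)\ge\lambda\}$. In a given region, let $\tau$ be the time at which $U$ is exhausted. Let $I_a$ and $I_b$ indicate whether their items of round $\lfloor\tau\rfloor+1$ exist and lie in $U$.

In this region, $a$ receives exactly $\lfloor\tau\rfloor+I_a$ items of $U$, and $b$ receives at most $\lfloor\tau\rfloor+I_b$. Moreover, $\mathbb EI_b\le\tau-\lfloor\tau\rfloor=\mathbb EI_a$. Each part $S$ is a union of at most $t$ regions, and both agents receive the same number of items in each region.

For $\lambda\ge0$, we count items in $S$ in two ways, according to $u_a$.

- For goods, $P(\lambda)$ and $N(\lambda)$ are the numbers of items above $\lambda$ held by $b$ and by $a$, respectively.
- For bads, $P(\lambda)$ and $N(\lambda)$ are the numbers of items below $-\lambda$ held by $a$ and by $b$, respectively.

In either case, let $G=P-N$, and let $M$ be the count that belongs to $a$. By Hoeffding's inequality, each of the events $G(\lambda)>s$, $M(\lambda)>\mathbb EM(\lambda)+s$ and $M(\lambda)<\mathbb EM(\lambda)-s$ has probability at most $q(s)=e^{-s^2/(2t)}$. The same holds for left limits at $\lambda>0$.

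Put $T=\lceil\sqrt{2t\ln(20n^2(2k+1))}\rceil$, and let $\theta$ be the least $\lambda\ge0$ with $\mathbb EM(\lambda)<3T$. With probability at least $1-5q(T)$, we have $P(\theta)\le5T$ and, if $\theta>0$,

$$N(\lambda)\ge T\ \text{ for all }\lambda<\theta,\qquad\int_0^\theta\max\{G(\lambda)-T,0\}\,d\lambda\le T\theta.$$

The bounds on $P$ and $N$ use the tail bounds for $G$ and $M$ at $\theta$ and just below it. The integral bound follows from Markov's inequality, since $\int_T^\infty q(s)\,ds\le Tq(T)$.

Among the items counted by $P(0)$, remove the $5T$ of largest absolute utility, or all if there are fewer. The contribution of the goods, or of the bads, to the envy becomes

$$\int_0^\infty\big(\max\{P(\lambda)-5T,0\}-N(\lambda)\big)\,d\lambda.$$

The integrand is at most $0$ for $\lambda\ge\theta$, and at most $-T+\max\{G(\lambda)-T,0\}$ for $\lambda<\theta$. So the integral is at most $0$.

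A union bound over pairs of agents, parts and the two signs gives failure probability at most $1/2$. Hence some allocation is EF$(10T)$ by parts. ⋄

**Theorem 5.** *Let $n\ge36$, $k\ge1$ and $\Psi=\min\{\sqrt{nk},\sqrt{2^k\log n},2^k\}$. For additive mixed manna,*

$$c(n,k)=O(\Psi)\qquad\text{and}\qquad c(n,k)=\Omega\big(\Psi/\log^{3/2}\Psi\big).$$

*If $k\ge\log n$, then also $c(n,k)=\Omega(\sqrt n/\log n)$. The lower bounds hold with $0/1$ utilities.*

*Proof.* For $k\le n$, the upper bound follows from Theorem 4 and Lemmas 7 and 8. For $k>n$, we have $\sqrt{nk}\le k=O(2^{k/2})$, so Lemma 7 suffices.

For the lower bounds, put $\ell=\lfloor\log(n/18)\rfloor\ge1$.

*Case 1: $k\ge2\ell$.* Lemma 6 gives $\Omega(\sqrt{nk}/\log n)$.

*Case 2: $\ell\le k<2\ell$.* Use only $\ell$ attributes. Lemma 5 with $r=0$ gives $\Omega(\sqrt n/\log n)$, which is $\Omega(\sqrt{nk}/\log^{3/2}n)$.

*Case 3: $k<\ell$.* Apply Lemma 5 with the largest $r\le k$ such that $2^r(k+1)\le\ell+1$. If $r=k$, we get $\Omega(2^k/k)$. Otherwise $2^r=\Omega((\log n)/k)$, and we get $\Omega(\sqrt{2^k\log n}/k^{3/2})$.

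In each case, the bound is $\Omega(x/\log^{3/2}x)$, where $x$ is one of the three terms defining $\Psi$. Since $x\ge\Psi\ge2$, it is also $\Omega(\Psi/\log^{3/2}\Psi)$. The claim for $k\ge\log n$ follows from Cases 1 and 2. ⋄

## 9 Future work

### 9.1 Structured families of parts

Corollary 1 applies to every subfamily of a given family of sets that is checked together with the whole. So the largest ratio of Venn regions to sets, over all subfamilies, is an obstruction to envy-freeness by parts. Theorem 4 shows that this ratio gives the right order for the full cube. We do not know whether it determines the worst-case envy, up to logarithmic factors, for every family.

### 9.2 Computation

Theorem 3 relies on two topological existence theorems, and we have not optimized its constant. It remains open whether the bound of Theorem 4 can be attained in time polynomial in $n$ and $m$. We also leave open the polylogarithmic gap in Theorem 5.

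## 10 Conclusion

We extended fairness on the goods, the bads and the whole to $k$ overlapping attributes. With additive utilities and arbitrarily many agents, the best possible guarantee is envy-freeness up to $\Theta(2^k/k)$ items. By contrast, goods can be divided proportionally by parts up to $O(\sqrt k)$ items. For any given $n\ge36$, we determined the best guarantee up to a polylogarithmic factor. Logarithmically many attributes can already force envy that is nearly of order $\sqrt n$.
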